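# Limits of Input-to-State Stability for the Stefan Problem with Heat Loss and Inexact Temperature Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the input-to-state stability (ISS) of the one-dimensional Stefan problem with respect to an unknown heat loss survives when the controller measures temperatures but not the interface position. First, we prove that no causal controller which keeps the liquid from supercooling achieves ISS with respect to both the heat loss and a bounded measurement error, even with a thermometer at every point. Locating the interface requires heat, and this heat melts the solid. Next, we find the longest time for which a nonnegative heat input, with no amplitude limit, can hold an interface that starts at rest at the setpoint within a distance $\varepsilon$ of it. In scaled variables, for losses in $[0,D]$ and errors at most $\delta$, this time is asymptotic to $7\kappa\varepsilon^3/(24\delta D)$ as $\varepsilon$, $D/\varepsilon$ and $\delta/\varepsilon^2$ tend to zero. Here $\kappa\approx0.893$ for one thermometer at the heater and $\kappa\approx1.850$ for thermometers everywhere. In the same regime, we find the least permanent heat loss that makes the holding time infinite. The impossibility result extends to the two-phase problem, and so does the holding-time law when the sensors lie in the liquid.

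## 1. Introduction

Melting and solidification fronts must be positioned accurately in casting, additive manufacturing and thermal storage. Their standard model is the Stefan problem, in which a heat equation is posed on an interval whose length is driven by the heat flux at its end. Feedback laws for this model include the enthalpy design of [8] and the backstepping design of [3]. The latter has been carried over to two phases [4], actuator dynamics [5] and trajectory tracking [6].

Koga, Karafyllis and Krstic [1], [2] proved that the backstepping law is exponentially ISS with respect to an unknown nonnegative heat loss of finite total energy, under restrictions on the setpoint and the gain. The law uses the temperature profile and the interface position. It keeps the liquid strictly above the melting point, so an exact temperature field would reveal the interface. This suggests that good thermometers should suffice for ISS.

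Temperature sensing has so far been studied from the design side. The output feedback of [3] measures the interface. The tutorial [7, Section 3.2] singles out estimation from one boundary temperature as the hardest setting and treats it numerically. Output feedback for trajectory tracking with boundary temperature sensing is developed in [9]. We are not aware of an earlier bound that applies to every temperature feedback.

The present paper shows that the ISS theorem of [1] cannot be extended to temperature feedback with bounded measurement error, and determines what replaces it. When the loss may vanish, no controller can guarantee a band around the setpoint forever (Theorem 1). For nonnegative inputs, small losses and small errors, we find the optimal holding time with its sharp constant and construct a controller that attains it asymptotically (Theorem 2). Under the same conditions, a permanent loss above a sharp threshold removes the obstruction (Theorem 3). Thus the losses of finite total energy assumed in [1] are the unfavorable ones for temperature feedback. All results concern the nonlinear model.

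Several ideas come from elsewhere. The conflict between probing and regulating is Feldbaum's dual control [12]. Freeman [13] showed by a different, finite-dimensional mechanism that stabilizability need not give robustness to sensor errors. Arguments with two indistinguishable trajectories are standard in worst-case estimation, and our pulse timing is in the spirit of minimax inspection schedules [14]. The balance laws and the comparison argument of Section 3 are classical; see [15] for background.

Section 2 states the model, and Section 3 collects open-loop estimates. Section 4 states and proves the one-phase results. Section 5 treats two phases, Section 6 evaluates the formulas for zinc, and Section 7 concludes.

## 2. Description of the Process and the Measurement

As in [1], a slab is liquid on $[0,s(t)]$ and solid beyond. The liquid temperature obeys $T_t=\alpha T_{xx}$, with $-kT_x(0,t)=q_{\rm c}(t)$ and $T(s(t),t)=T_{\rm m}$. The interface obeys $\rho\Delta H^*\dot s=-kT_x(s(t),t)-q_{\rm f}(t)$. Here $q_{\rm c}$ is the input, $q_{\rm f}$ is the heat loss, $\Delta H^*$ is the latent heat, and $\alpha=k/(\rho C_p)$.

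We measure length in units of the setpoint $s_{\rm r}$ and time in units of $s_{\rm r}^2/\alpha$, and put
$$u=\frac{C_p(T-T_{\rm m})}{\Delta H^*},\qquad (q,d)=\frac{s_{\rm r}}{\alpha\rho\Delta H^*}\,(q_{\rm c},q_{\rm f}).$$
The slab becomes $[0,L]$ with $L>1$, and the model becomes
$$u_t=u_{xx},\qquad 0<x<s(t),\tag{1}$$
$$-u_x(0,t)=q(t),\qquad u(s(t),t)=0,\tag{2}$$
$$\dot s(t)=-u_x(s(t),t)-d(t).\tag{3}$$
We extend $u$ by zero to the solid. Solutions are classical: $u$ is continuous, and for $t>0$ the function $s$ is $C^1$ and $u_x$ is continuous up to both boundaries. Unless stated otherwise, the system starts from the known state
$$u(\cdot,0)=0,\qquad s(0)=1.\tag{4}$$

**Assumption 1.** The loss is continuous and satisfies $\underline d\le d(t)\le D$, with known constants $D>0$ and $\underline d\in[0,D]$.

**Assumption 2.** The sensors occupy a closed set $S\subset[0,L]$ with $0\in S$. They report
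$$y(x,t)=\Phi(x,t,u(x,t)),\qquad x\in S.\tag{5}$$
The unknown characteristic $\Phi$ is continuous, is 1-Lipschitz in its last argument, and satisfies $|\Phi(x,t,v)-v|\le\delta$.

Additive noise is a special case. Conversely, along any solution the error $y-u$ is a continuous additive signal bounded by $\delta$.

A *controller* is any causal map from records $y$ to continuous inputs $q$. Causality means that records which agree on $[0,t]$ give inputs which agree on $[0,t]$. A *heating controller* has $q\ge0$, as the law of [1] does in closed loop. No amplitude limit is imposed.

Fix $\varepsilon_0\in(0,1)$ with $1+\varepsilon_0<L$. For $0<\varepsilon\le\varepsilon_0$, write $a=1-\varepsilon$ and $b=1+\varepsilon$.

**Definition 1.** A controller *holds the band* on $[0,H]$ if, for every $(d,\Phi)$ allowed by Assumptions 1 and 2, the closed loop has a solution on $[0,H]$ and every such solution satisfies
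$$u\ge0,\qquad a<s<b.\tag{6}$$
The supremum of such $H$ is denoted by $H^*$ over all controllers and by $H^+$ over heating controllers.

The condition $u\ge0$ is the model validity condition of [1]. Throughout Sections 3 and 4, the positive constants $c$, $C$ and $\eta_0$ depend only on $\varepsilon_0$.

## 3. Open-Loop Analysis

For continuous $q,d\ge0$, the system (1)–(4) has a unique classical solution, with $u\ge0$, which exists until $s$ reaches zero. This is the theorem of Sherman [10] used in [1, Lemma 2]. Every solution satisfies
$$\dot E=q-d,\qquad E:=s+\int_0^s u\,dx,\tag{7}$$
$$\frac{d}{dt}\Big(\frac{s^2}{2}+\int_0^s xu\,dx\Big)=u(0,t)-s\,d.\tag{8}$$

Let $\omega_n=(n+\frac12)\pi$. The response to a unit heat impulse, with the interface fixed at $r$, is
$$G_r(x,t)=\frac2r\sum_{n\ge0}\cos\frac{\omega_nx}{r}\,e^{-\omega_n^2t/r^2}=\frac1{\sqrt{\pi t}}\sum_{n\in\mathbb Z}(-1)^ne^{-(x-2nr)^2/4t}\tag{9}$$
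for $x\le r$. We set $G_r=0$ for $x>r$, and $*$ denotes convolution in time.

**Lemma 1.** For $1-\varepsilon_0\le r\le\sigma\le2$,
$$0\le G_\sigma(x,t)-G_r(x,t)\le C(\sigma-r)e^{-t/2},\tag{10}$$
$$\int_0^rG_r(x,t)\,dx\le\min\{1,2e^{-t/2}\}.\tag{11}$$
Moreover, let $v$ solve (1), (2) on a given moving domain, with zero initial data and a flux $q\ge0$ that vanishes before $t_1$. If $r\le s\le\sigma$ on $[t_1,t]$, then
$$G_r*q\le v\le G_\sigma*q\quad\text{at time }t.\tag{12}$$

*Proof.* The maximum principle gives (12), the sign in (10) and the bound 1 in (11).

For $0\le x\le r$ we have $|\partial_rG_r|\le Ce^{-t/2}$. For $t\ge1$ this follows from the first series, since $\omega_0^2/4>1/2$. For $t\le1$ it follows from the second, since the term $n=0$ does not depend on $r$ and $|x-2nr|\ge|n|r$ otherwise. The map $r\mapsto G_r(x,t)$ is continuous and vanishes for $r\le x$, so (10) follows.

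Integrating the first series in $x$ gives an alternating series bounded by $\frac4\pi e^{-\omega_0^2t/4}$. This completes (11). ∎

On a given moving domain, (1), (2) is linear. We may therefore split a nonnegative input into pieces and apply (12) to each piece.

**Lemma 2.** Let $(u,s)$ and $(u^0,s^0)$ solve (1)–(3) with the same initial state and input, with $u,u^0\ge0$, and with losses $d\ge d^0$. Then $u\le u^0$ and $s\le s^0$.

*Proof.* Put $w=u-u^0$, $j=-u_x(s,t)\ge0$ and $j^0=-u^0_x(s^0,t)\ge0$. For almost every $t$,
$$\frac d{dt}\int w_+\,dx=\int_{\{w>0\}}w_{xx}\,dx,$$
where $w_{xx}$ is taken away from the interfaces. Integrate over each component of $\{w>0\}$. An endpoint where $w=0$ contributes a nonpositive term, and $w_x(0,t)=0$. Hence the right side is nonpositive when $s\le s^0$.

When $s>s^0$, the right side is at most $j^0-j$. This is clear if $u(\cdot,t)\equiv0$. Otherwise $u(\cdot,t)>0$ on $(0,s)$ by the strong maximum principle, so one component contains $s^0$ and ends at $s$. That endpoint contributes $-j$, and the jump of $w_x$ at $s^0$ contributes $j^0$.

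Since $\dot s-\dot s^0\le j-j^0$, the quantity $\int w_+\,dx+(s-s^0)_+$ does not increase. It starts at zero. ∎

The sharp constants are expressed through the function
$$\Gamma(\sigma)=\sup\big\{(r-a)\,[G_\sigma(x,t)-G_r(x,t)]:\ a\le r\le\sigma,\ x\in S,\ t>0\big\}.\tag{13}$$

**Lemma 3.** On $[1,b]$, the function $\Gamma$ is nondecreasing and $C\varepsilon$-Lipschitz, and $c\varepsilon^2\le\Gamma\le C\varepsilon^2$. If $S=\{0\}$ or $S=[0,L]$, then
$$\Gamma(\sigma)=\tfrac14(\kappa+O(\varepsilon))(\sigma-a)^2,\tag{14}$$
where, respectively,
$$\kappa=\max_{t>0}\,2\sum_{n\ge0}(2\omega_n^2t-1)e^{-\omega_n^2t}\approx0.893,\qquad \kappa=\max_{t>0}\,2\sum_{n\ge0}(-1)^n\omega_ne^{-\omega_n^2t}\approx1.850.$$

*Proof.* Allowing all $r\in[a,b]$ does not change the supremum. Then (10) gives the monotonicity, the Lipschitz bound and the upper bound. For the lower bound, take $r=1-\varepsilon/2$, $x=0$ and $t=1$. Every term of the Fourier series of $\partial_rG_r(0,1)$ is positive for $r\le1$.

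The proof of (10) also bounds the derivatives of $\partial_rG_r$ in $r$ and $x$, for $x\le r$. Let $K=\partial_rG_r|_{r=1}$. For the two stated sensor sets, it follows that
$$\sup_{x\in S,\,t>0}(G_\sigma-G_r)=(\sigma-r)\Big(\sup_{x\in S\cap[0,1],\,t>0}K+O(\varepsilon)\Big).$$
The function $K$ solves the heat equation with zero initial data and zero flux at $x=0$, so its maximum over $[0,1]\times(0,\infty)$ is taken at $x=1$. The two series above are $K(0,t)$ and $K(1,t)$. Maximizing $(r-a)(\sigma-r)$ gives (14). ∎

## 4. Limits of ISS for the One-Phase Stefan Problem

Assumptions 1 and 2 are in force throughout this section. The first result covers all controllers, including those that cool.

**Theorem 1.** Let $\underline d=0$. For all $D,\delta>0$ and $0<\varepsilon\le\varepsilon_0$,
$$H^*\le C\Big(1+\frac\varepsilon D\Big)\Big(1+\frac{\varepsilon^2}\delta\Big).\tag{15}$$
The same bound holds if $s(0)=1$ is replaced by any $s(0)\in(a,b)$.

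**Corollary 1.** Let $\Psi=(\|u\|_{L_2}^2+(s-1)^2)^{1/2}$ and $M>0$. There are no $\zeta\in\mathcal{KL}$, $\chi_1,\chi_2\in\mathcal K$ and controller for which the closed loop has global solutions, all satisfying $u\ge0$ and
$$\Psi(t)\le\zeta(\Psi(0),t)+\chi_1(\sup d)+\chi_2(\sup|y-u|),$$
for all sufficiently small initial errors, nonnegative losses and sensor errors. This remains true if $S=[0,L]$ and one admits only $u(\cdot,0)=0$, $s(0)<1$ and $\int_0^\infty d\,dt<M$.

For the sharp results, put
$$\eta=\max\big\{\sqrt\delta/\varepsilon,\ \sqrt{D/\varepsilon}\big\}.$$

**Theorem 2.** Let $\underline d=0$, $0<\varepsilon\le\varepsilon_0$ and $\eta\le\eta_0$. If $\delta>0$, then
$$H^+=\frac{1+O(\eta)}{2\delta D}\int_1^{b}\Gamma(\sigma)\,d\sigma,\tag{16}$$
uniformly in $\varepsilon$ and $S$. If $\delta=0$, a heating controller holds the band for all time.

For $\delta>0$ in this regime, (15) and (16) give $H^+\le H^*\le CH^+$, so cooling gains at most a constant factor. Inserting (14) into (16) gives the following law.

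**Corollary 2.** Under the hypotheses of Theorem 2, with $\delta>0$ and $S=\{0\}$ or $S=[0,L]$,
$$H^+=\big(1+O(\eta+\varepsilon)\big)\,\frac{7\kappa}{24}\,\frac{\varepsilon^3}{\delta D}.\tag{17}$$
Consequently, the least interface error that a heating controller can guarantee on $[0,H]$ is asymptotic to $\varepsilon_*=(24\delta DH/(7\kappa))^{1/3}$ as $\varepsilon_*$, $D/\varepsilon_*$ and $\delta/\varepsilon_*^2$ tend to zero.

**Theorem 3.** Let $\delta>0$, $0<\varepsilon\le\varepsilon_0$ and $\eta\le\eta_0$, and put $d^*=2\delta D/\Gamma(b)$. If $\underline d\ge(1+C\eta)d^*$, a heating controller holds the band for all time. If $\underline d\le(1-C\eta)d^*$, then $H^+<\infty$.

**Remark 1.** Formula (16) can be read as follows. A pulse of heat $m$ distinguishes an interface at $\sigma$ from one at $r$ when $m(G_\sigma-G_r)>2\delta$. Knowing that $s\ge r$ lets the controller wait for a time $(r-a)/D$. If there was no loss, the pulse advances the interface by $m$. Thus $\Gamma(\sigma)/(2\delta D)$ is the greatest time that can be bought per unit of melted length.

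The remainder of this section proves these results.

### 4.1 Indistinguishable runs

Every admissible loss satisfies
$$\int_{t_1}^{t_2}d\,dt\le D(t_2-t_1+\Lambda).\tag{18}$$
The ramp $d(t)=\underline d+(D-\underline d)\min\{1,(t-t_0)_+\}$ also satisfies
$$D(t-t_0-\Lambda)\le\int_{t_0}^td\,dt'\le D(t-t_0),\qquad t\ge t_0.\tag{19}$$
Here $\Lambda=1$. Section 5 will use a larger value.

Suppose that a controller holds the band on $[0,H]$, and fix $\delta'\in(0,\delta)$. We compare two kinds of closed-loop solutions.

- The *reference run* $(u^0,s^0,q^0)$ has $d\equiv\underline d$ and the biased record $y^0=u^0-\delta'$. Its energy is $E^0$.
- The *test run* $(u,s,q)$ starting at $t_0\in[0,H]$ has the ramp loss. Its sensor value $\Phi(x,t,v)$ is the point of $[v-\delta,v+\delta]$ nearest to $y^0(x,t)$.

The *detection time* $\tau$ of a test run is the first time at which $\max_S(u^0-u)=2\delta'$. If there is no such time in $[0,H]$, set $\tau=\infty$.

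**Lemma 4.** On $[0,\min\{\tau,H\}]$ we have $q=q^0$, $u\le u^0$ and $s\le s^0$. Moreover, $\tau>t_0$, and the two runs coincide on $[0,t_0]$.

*Proof.* The records agree at time zero. Let $t'\le H$ be the largest time up to which they agree. On $[0,t']$, causality gives $q=q^0$, and Lemma 2 gives the two inequalities.

If $t'<\min\{\tau,H\}$, then $|u-y^0|\le\delta'<\delta$ on $S$ at time $t'$. By continuity, $|u-y^0|\le\delta$ for slightly longer. The test sensor then keeps reporting $y^0$, which contradicts the choice of $t'$.

Before $t_0$ the losses are equal, so Lemma 2 applies in both directions. This proves the last assertion. ∎

### 4.2 Proof of Theorem 1 and Corollary 1

Take $\delta'=\delta/2$, assume $H>1$, and put $\vartheta=u^0(0,\cdot)\ge0$. By the maximum principle, $u^0\le P*\vartheta$ on $[0,b]$, where
$$P(x,t)=\frac{2\pi}{b^2}\sum_{n\ge1}n\sin\frac{n\pi x}{b}\,e^{-n^2\pi^2t/b^2}.$$
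The first moment of this kernel is $\int_0^bxP\,dx=2\sum_{n\ge1}(-1)^{n+1}e^{-n^2\pi^2t/b^2}$. It is at most $1/2$ for $t\ge1$. It is at most 1 for all $t$, by comparison with the half-line kernel.

Since $b^2-a^2=4\varepsilon$, integrating (8) gives
$$\int_0^H\vartheta\le2\varepsilon+\frac12\int_0^{H-1}\vartheta+\int_{H-1}^H\vartheta,\qquad\text{hence}\qquad\int_0^{H-1}\vartheta\le4\varepsilon.\tag{20}$$

Put $W=\Lambda+6\varepsilon/(aD)$, and consider a test run with $t_0+W\le H-1$. Integrate (8) along it up to $t=\min\{\tau,t_0+W\}$. Using $u(0,\cdot)\le\vartheta$, $s>a$, (19) and (20), we obtain
$$aD(t-t_0-\Lambda)<2\varepsilon+4\varepsilon.$$
Thus $t<t_0+W$, and so $\tau<t_0+W$.

On $[0,a]\times[t_0,\tau]$, the difference $u^0-u$ solves the heat equation with zero initial data and zero flux at $x=0$. For $x\ge a$ it is at most $u^0$. Since it reaches $2\delta'$, there is $t'\in[t_0,t_0+W]$ with $\max_{x\ge a}u^0(x,t')\ge2\delta'$.

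The Fourier and image series give $|P_x|\le Ce^{-t/2}$ on $[a,b]$, as in Lemma 1. Since $P(b,t)=0$, we have $P\le C\varepsilon e^{-t/2}$ there. Hence
$$2\delta'\le C\varepsilon\int_0^{t'}e^{-(t'-t)/2}\vartheta(t)\,dt.\tag{21}$$

Apply (21) with $t_0=2iW$ for $0\le i<N=\lfloor(H-1)/(2W)\rfloor$. The resulting times $t'$ are at least $W\ge1$ apart, so the sum of the exponential kernels is bounded. By (20), $N\delta\le C\varepsilon^2$. Since $H\le1+2W(N+1)$, this proves (15). The only property of $s(0)$ used was $s(0)\in(a,b)$. ∎

For Corollary 1, note that each test run is used only up to time $t_0+W$. Its loss can therefore be switched off during the next unit of time. The total loss is then at most $2D+6\varepsilon/a$, which is less than $M$ for small $\varepsilon$ and $D$. Fix such an $\varepsilon$. For small enough $1-s(0)$, $D$ and $\delta$, the ISS estimate would hold the band for all time against these losses. The proof above excludes this. ∎

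### 4.3 The heat needed to hold the band

In Sections 4.3–4.5, put $\ell=4\log(1/\eta)$. For small $\eta_0$,
$$e^{-\ell/2}=\eta^2,\qquad \ell\ge5,\qquad D(\ell+\Lambda)\le\eta\varepsilon,\qquad\delta\le\eta^2\varepsilon^2.\tag{22}$$
In this subsection, a heating controller holds the band on $[0,H]$, and $\delta'=(1-\eta)\delta>0$. We may assume $H>\ell$.

For $0\le t'\le t''\le t''+h\le H$, we have
$$(1-2e^{-h/2})\int_{t'}^{t''}q^0\le s^0(t''+h)-s^0(t')+\underline d\,(t''+h-t').\tag{23}$$
Indeed, the right side is the heat delivered to the interface during $[t',t''+h]$. By (11) and (12), the response to the input on $[t',t'']$ delivers at least the left side. The response to the remaining input delivers a nonnegative amount.

**Lemma 5.** Let $J=[t_1,t_2]\subset[0,H-\ell]$ satisfy $\int_J(q^0+\underline d)\,dt\le\eta\varepsilon$. If $\sigma\in[1,b]$ and $s^0\le\sigma$ on $[0,t_2]$, then
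$$2\delta D\,|J|\le\Gamma(\sigma)\int_Jq^0\,dt+C\eta^2\varepsilon^3.\tag{24}$$

*Proof.* By (22), we may assume $|J|\ge\ell$.

*Step 1: the reference run is nearly constant on $J$.* By (23) with $h=4$, the input on any unit interval that starts before $t_1$ is at most $C\varepsilon$. Therefore
$$\int_0^{t_1}e^{-(t-t')/2}q^0(t')\,dt'\le C\varepsilon\,e^{-(t-t_1)/2},\qquad t\ge t_1.\tag{25}$$
With (11) and (12), this gives $\int u^0dx\le\eta\varepsilon+C\eta^2\varepsilon\le2\eta\varepsilon$ on $[t_1+\ell,t_2]$. By (7), $|E^0-E^0(t_1)|\le\eta\varepsilon$ on $J$. Hence
$$s^0\ge\underline s:=\max\{a,\,E^0(t_1)-3\eta\varepsilon\}\quad\text{on }[t_1+\ell,t_2].$$

*Step 2: one test run.* Put $W=(\underline s-a+5\eta\varepsilon)/D$, and take $t_0\in[t_1+\ell,\,t_2-W]$. For $t_0\le t\le\min\{\tau,t_2\}$, Lemma 4 together with (3), (7) and (19) gives
$$\underline s-D(t-t_0)\le s(t)\le\underline s+4\eta\varepsilon-D(t-t_0-\Lambda).$$
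Since $s>a$, the upper bound and (22) force $\tau\le t_0+W-\ell$. Put $r=\max\{a,\,\underline s-D(\tau-t_0)\}$. Then $s\ge r$ on $[t_0,\tau]$, and
$$D(t_0+W-\tau)\le r-a+5\eta\varepsilon.\tag{26}$$

We claim that $u^0-u\le(G_\sigma-G_r)*q^0$ during $[t_0,\tau]$. For $x\ge r$, this follows from $u\ge0$ and (12). On $[0,r]$, both sides solve the heat equation with zero flux at $x=0$. They are ordered at $x=r$ and at $t=t_0$, so the claim follows from the maximum principle.

Evaluate the claim at the point of detection and multiply by (26). By (10) and (13),
$$2\delta'D\,(t_0+W-\tau)\le\int_0^\tau F(\tau-t)q^0(t)\,dt,\tag{27}$$
where $F(t)=\min\{\Gamma(\sigma)+C\eta\varepsilon^2,\ C\varepsilon^2e^{-t/2}\}$.

*Step 3: a backward chain of test runs.* Put $\tau_0=t_2$. While $\tau_i-W\ge t_1+\ell$, let $\tau_{i+1}$ be the detection time of the test run that starts at $\tau_i-W$. Then $t_1+\ell\le\tau_{i+1}\le\tau_i-\ell$, so the chain ends at some $\tau_n<t_1+\ell+W$.

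Sum (27) along the chain. The left sides telescope to $2\delta'D(t_2-\tau_n)$. For $t\in J$, the spacing of the detection times gives
$$\sum_{i\ge1:\ \tau_i\ge t}F(\tau_i-t)\le\Gamma(\sigma)+C\eta\varepsilon^2.$$
By (25), the times $t<t_1$ contribute at most $C\eta^2\varepsilon^3$ in total. Thus
$$2\delta'D\,(|J|-\ell-W)\le\Gamma(\sigma)\int_Jq^0\,dt+C\eta^2\varepsilon^3.$$
Finally, $\delta D(\ell+W)\le C\eta^2\varepsilon^3$ and $\eta\,\Gamma(\sigma)\int_Jq^0\le C\eta^2\varepsilon^3$. Dividing by $1-\eta$ gives (24). ∎

*Upper bound in Theorem 2.* Let $Q(t)=\int_0^tq^0$. By (23) with $h=\ell$,
$$Q(H-\ell)\le(1+\eta)(\varepsilon+\underline dH).\tag{28}$$
For $\underline d=0$, divide $[0,H-\ell]$ into at most $1/\eta+2$ intervals $J_0,J_1,\dots$, with $i\eta\varepsilon\le Q\le(i+1)\eta\varepsilon$ on $J_i$. Since $s^0\le1+Q$, Lemma 5 applies to $J_i$ with $\sigma=\min\{b,\,1+(i+1)\eta\varepsilon\}$. Summing over $i$ and using Lemma 3,
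$$2\delta DH\le\int_1^b\Gamma+C\eta\varepsilon^3\le(1+C\eta)\int_1^b\Gamma.\qquad∎$$

*Necessity in Theorem 3.* Divide $[0,H-\ell]$ into at most $1+(Q(H-\ell)+\underline dH)/(\eta\varepsilon)$ intervals to which Lemma 5 applies with $\sigma=b$. Summing and using (28) gives
$$d^*H\le(1+C\eta)(\varepsilon+\underline dH).$$
This bounds $H$ whenever $(1+C\eta)\underline d<d^*$. ∎

### 4.4 Control design

The controller applies short pulses and makes one threshold test after each pulse.

For each $\sigma\in[1,b]$, choose $r\in[a,\sigma]$, a sensor $x\in S$, a reading delay $\theta>0$, and a continuous pulse shape $\varphi\ge0$ of unit integral supported in $[0,\min\{1,\theta\}]$. Put
$$g(z)=(G_z*\varphi)(x,\theta),\qquad\gamma=g(\sigma)-g(r).$$
By (13), and by concentrating $\varphi$ near zero, we can make these choices so that
$$(r-a)\gamma\ge(1-\eta)\Gamma(\sigma).\tag{29}$$
By (10), $g$ is nondecreasing and $C$-Lipschitz, and $\gamma\le C\varepsilon e^{-\theta/2}$. Lemma 3 and (29) then give
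$$r-a\ge c\varepsilon,\qquad c\varepsilon\le\gamma\le C\varepsilon,\qquad\theta\le C\le\ell.$$
Define the probing heat
$$p=\frac{2\delta}{\gamma-3A\eta\varepsilon},\tag{30}$$
where the constant $A$ is fixed in Lemma 6. We choose $\eta_0$ after $A$. Then $c\delta/\varepsilon\le p\le C\delta/\varepsilon\le\eta\varepsilon$, with $c$ and $C$ independent of $A$.

Step $k$ of the controller has a starting time $t_k$, a level $\sigma_k$ and a surplus $\mu_k$. Their initial values are $0$, $1$ and $\eta\varepsilon$. A subscript $k$ marks the objects chosen above for $\sigma=\sigma_k$. The controller applies
$$q(t)=m_k\varphi_k(t-t_k),\qquad m_k=p_k+\mu_k,\qquad t_k\le t\le t_{k+1}.$$
It then reads one sensor and subtracts the nominal effect of the earlier pulses:
$$Y_k=y(x_k,t_k+\theta_k)-\int_0^{t_k}G_1(x_k,t_k+\theta_k-t)\,q(t)\,dt.$$
The test *passes* if $Y_k\ge m_k(g_k(\sigma_k)-A\eta\varepsilon)-\delta$, and *fails* otherwise. The update is as follows.

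| Outcome | $t_{k+1}-t_k$ | $\sigma_{k+1}$ | $\mu_{k+1}$ |
|---|---|---|---|
| pass | $(r_k-a-9\eta\varepsilon)/D$ | $\sigma_k+p_k$ | $\mu_k/2$ |
| fail | $\ell$ | $\sigma_k$ | $\eta\varepsilon$ |

At the first $k$ with $\sigma_k>b-9\eta\varepsilon$, the controller stops and sets $q=0$. This defines a heating controller. Every step lasts at least $\ell$, and
$$m_k\le2\eta\varepsilon,\qquad m_j\le C\,2^{k-j}m_k\quad(j<k).\tag{31}$$
The second bound keeps the residual heat of old pulses from spoiling a test.

### 4.5 Analysis of the closed-loop system

**Lemma 6.** There is $A>0$, depending only on $\varepsilon_0$, such that the following statements hold for small $\eta_0$, as long as $s$ has stayed in $[a,b]$.

1. $0\le E-s\le3\eta\varepsilon$.
2. If test $k$ fails, then $s(t_k)<\sigma_k$.
3. If test $k$ passes, then $s(t_k)>r_k$.

*Proof.* By (11), (12) and (31), the latest pulse contributes at most $2\eta\varepsilon$ to $\int u\,dx$. The pulse $i$ steps earlier contributes at most $C\eta^{2i+1}\varepsilon$. This proves the first statement.

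With (7), (18) and (22), it follows that $|s(t)-s(t_k)|\le5\eta\varepsilon$ on $[t_k,t_k+\theta_k]$. By (10) and (12), the response to pulse $k$ at the reading therefore differs from $m_kg_k(s(t_k))$ by at most $C\eta\varepsilon m_k$.

The response to the earlier pulses and the term subtracted in $Y_k$ both lie between the convolutions of those pulses with $G_a$ and with $G_b$. By (10) and (31), they differ by at most $C\varepsilon m_k\sum_{i\ge1}(2\eta^2)^i$.

None of these constants depends on $A$. We can therefore fix $A$ so that
$$|Y_k-m_kg_k(s(t_k))|\le\delta+A\eta\varepsilon m_k.$$
A failed test now gives $g_k(s(t_k))<g_k(\sigma_k)$. A passed test gives, by (30),
$$g_k(s(t_k))\ge g_k(\sigma_k)-2A\eta\varepsilon-2\delta/m_k>g_k(r_k).$$
Since $g_k$ is nondecreasing, the last two statements follow. ∎

**Lemma 7.** The closed-loop solution exists and satisfies (6) until the controller stops.

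*Proof.* Sherman's theorem, applied after each decision, gives existence and $u\ge0$ while $s>0$. Suppose that $s$ first reaches $a$ or $b$ at a time $t$ in step $k$. Lemma 6 applies up to that time.

*Upper bound.* Let $j<k$ be the last failed test, or $j=0$ if there is none. Then $E(t_j)\le\sigma_j+3\eta\varepsilon$. All tests strictly between $j$ and $k$ passed, so
$$\sum_{i=j}^kp_i\le\sigma_k-\sigma_j+2\eta\varepsilon,\qquad\sum_{i=j}^k\mu_i\le3\eta\varepsilon.$$
By (7), $s(t)\le E(t)\le\sigma_k+8\eta\varepsilon<b$.

*Lower bound.* If test $j$ passes, then $E(t_j)>r_j$. By (18) and the length of the step,
$$E\ge a+8\eta\varepsilon\quad\text{during step }j.\tag{32}$$
If $t>t_k+\ell$, then test $k$ has already passed, and (32) applies at time $t$.

Otherwise, let $j<k$ be the last passed test. The interval $[t_{j+1},t]$ is covered by $k-j$ intervals of length $\ell$, and each of them loses at most $\eta\varepsilon$. Each of the pulses $j+2,\dots,k-1$ follows a failed test and supplies at least $\eta\varepsilon$. Hence $E(t)\ge a+6\eta\varepsilon$. If no earlier test passed, the same count gives $E(t)\ge1-\eta\varepsilon\ge a+6\eta\varepsilon$.

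In every case $s(t)\ge a+3\eta\varepsilon$. Together with the upper bound, this contradicts the choice of $t$. ∎

*Lower bound in Theorem 2.* If the controller never stops, then $t_k\to\infty$ and the band is held for all time. This is always the case when $\delta=0$, since then $p_k=0$.

Let $\delta>0$. By (29) and (30), every passed step satisfies
$$t_{k+1}-t_k\ge(1-C\eta)\,\frac{\Gamma(\sigma_k)\,p_k}{2\delta D}.\tag{33}$$
If the controller stops, its levels have crossed $[1,\,b-9\eta\varepsilon]$ in increments $p_k\le\eta\varepsilon$. The right sides of (33) then form a Riemann sum. By Lemma 3, the stopping time is at least $(1-C\eta)(2\delta D)^{-1}\int_1^b\Gamma$. This completes the proof of Theorem 2. ∎

*Sufficiency in Theorem 3.* Use the same controller with the level fixed at $\sigma_k\equiv b-9\eta\varepsilon$, so that it never stops. By (33) and Lemma 3, the loss during a passed step is at least $(1-C\eta)\,p_k\,\underline d/d^*$. This is at least $p_k$ if the constant in Theorem 3 is large enough.

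In the upper bound of Lemma 7, each $p_i$ with $j<i<k$ is therefore offset by the loss in its own step. We again obtain $E(t)\le\sigma_k+8\eta\varepsilon<b$. Lemma 6 and the lower bound are unchanged, so the band is held for all time. ∎

## 5. Limits of ISS for the Two-Phase Stefan Problem

### 5.1 Problem statement

In the two-phase model of [1], the loss acts at the far end of the solid. Scale the liquid variables as before. Put $\nu=\alpha_{\rm s}/\alpha_{\rm l}$ and $v=k_{\rm s}(T_{\rm s}-T_{\rm m})/(\alpha_{\rm l}\rho_{\rm l}\Delta H^*)$, extended by zero to the liquid. The model consists of (1)–(4) and
$$v_t=\nu v_{xx}\quad(s(t)<x<L),\qquad v(s(t),t)=0,\qquad -v_x(L,t)=f(t),\tag{34}$$
$$d(t)=-v_x(s(t),t),\qquad v(\cdot,0)=0.\tag{35}$$
The unknown loss is now a continuous function $f$ with $0\le f\le D$. The sensors (5) read $u+v$. Definition 1 is otherwise unchanged.

For continuous $q,f\ge0$, there is a unique classical solution, with $u\ge0\ge v$, until $s$ reaches $0$ or $L$. This is the theorem of Cannon and Primicerio [11], as used in [1, Section 5].

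### 5.2 Main result and proof

**Theorem 4.** For the two-phase problem, the following statements hold with constants that depend on $\varepsilon_0$, $L$ and $\nu$.

1. If $S\subset[0,1-\varepsilon_0]$, then Theorems 1 and 2 hold with the same function $\Gamma$.
2. For every sensor set $S$ and all $D,\delta>0$, the bound (15) holds with $D$ replaced by $\min\{D,\delta\}$. In particular, no controller that keeps $u\ge0$ achieves ISS with respect to both the loss and the sensor error.

*Proof.* The maximum principle gives $-Dx\le v\le0$, and hence $d\ge0$. The quantity $R=-\nu^{-1}\int_s^Lv\,dx$ satisfies
$$\dot R=f-d,\qquad 0\le R\le\frac{DL^2}{2\nu}.$$
Therefore (18) holds with $\Lambda=1+L^2/(2\nu)$. If $f\equiv0$, then $d\equiv0$. If $f$ is the ramp starting at $t_0$, then $d=R=0$ on $[0,t_0]$, and (19) holds with the same $\Lambda$.

These are the only properties of the interface loss used in the proofs of Theorems 1 and 2. Sensors in $[0,1-\varepsilon_0]$ read $u$ alone while the band is held. This proves the first statement.

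For the second, use only losses bounded by $\min\{D,\delta/(2L)\}$, so that $|v|\le\delta/2$. Take $\delta'=\delta/4$, and define the detection time through $u^0-u$ as before. In the proof of Lemma 4 we now have $|u+v-y^0|\le3\delta/4<\delta$ before detection, so that lemma remains valid. Section 4.2 then applies. ∎

## 6. Numerical Illustration

Let $e$ be the interface tolerance, $\delta_T$ the thermometer accuracy and $\bar q_{\rm f}$ the largest heat loss. In physical units, the leading term of (17) is
$$t_{\rm hold}=\frac{7\kappa}{24}\,\frac{\rho\,(\Delta H^*)^2\,e^3}{C_p\,s_{\rm r}^2\,\delta_T\,\bar q_{\rm f}},$$
which does not involve the conductivity.

The zinc strip of [1] has $\rho=6570$ kg/m³, $\Delta H^*=111{,}961$ J/kg, $C_p=389.57$ J/(kg K) and $s_{\rm r}=0.35$ m. Take $e=3.5$ cm, $\delta_T=0.1$ K and $\bar q_{\rm f}=10^3$ W/m². The formula gives about 54 hours with one thermometer at the heater, and about 111 hours with thermometers everywhere. For one thermometer, the threshold $d^*\approx2\delta D/(\kappa\varepsilon^2)$ of Theorem 3 corresponds to a permanent loss of about 78 W/m².

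These figures are evaluations of the leading terms. They are not certified bounds for these parameters, because we have not computed the constants in the error terms.

## 7. Conclusions

In this paper we showed that the ISS property proved in [1] cannot be obtained from temperature measurements with bounded error. When the heat loss may vanish, every such controller has a finite holding time. For nonnegative inputs, small losses and small errors, we determined this time with its sharp constant, together with the permanent loss that makes it infinite. The impossibility result and, for sensors in the liquid, the holding-time law carry over to two phases.

Two questions remain open. For controllers that may cool, we know the order of the holding time but not its constant. The corresponding law for random measurement noise is also unknown.

## References

[1] S. Koga, I. Karafyllis, and M. Krstic, "Input-to-state stability for the control of Stefan problem with respect to heat loss," arXiv:1903.01447, 2019.

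[2] S. Koga, I. Karafyllis, and M. Krstic, "Towards implementation of PDE control for Stefan system: Input-to-state stability and sampled-data design," *Automatica*, vol. 127, 109538, 2021.

[3] S. Koga, M. Diagne, and M. Krstic, "Control and state estimation of the one-phase Stefan problem via backstepping design," *IEEE Trans. Automatic Control*, vol. 64, pp. 510–525, 2019.

[4] S. Koga and M. Krstic, "Single-boundary control of the two-phase Stefan system," arXiv:1905.12735, 2019.

[5] S. Koga and M. Krstic, "Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics," *IEEE Trans. Automatic Control*, vol. 68, pp. 7195–7208, 2023.

[6] S. Koga and M. Krstic, "Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics," arXiv:2605.25084, 2026.

[7] S. Koga and M. Krstic, "State estimation of the Stefan PDE: A tutorial on design and applications to polar ice and batteries," arXiv:2111.11617, 2021.

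[8] B. Petrus, J. Bentsman, and B. G. Thomas, "Enthalpy-based feedback control algorithms for the Stefan problem," in *51st IEEE Conference on Decision and Control*, pp. 7037–7042, 2012.

[9] B. Petrus, Z. Chen, H. El-Kebir, J. Bentsman, and B. G. Thomas, "Solid boundary output feedback control of the Stefan problem: The enthalpy approach," *IEEE Trans. Automatic Control*, vol. 68, pp. 3485–3500, 2023.

[10] B. Sherman, "A free boundary problem for the heat equation with prescribed flux at both fixed face and melting interface," *Quarterly of Applied Mathematics*, vol. 25, pp. 53–63, 1967.

[11] J. R. Cannon and M. Primicerio, "A two phase Stefan problem with flux boundary conditions," *Annali di Matematica Pura ed Applicata*, vol. 88, pp. 193–205, 1971.

[12] A. A. Feldbaum, "Dual control theory I," *Automation and Remote Control*, vol. 21, 1960.

[13] R. Freeman, "Global internal stabilizability does not imply global external stabilizability for small sensor disturbances," *IEEE Trans. Automatic Control*, vol. 40, pp. 2119–2122, 1995.

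[14] C. Derman, "On minimax surveillance schedules," *Naval Research Logistics Quarterly*, vol. 8, pp. 415–419, 1961.

[15] J. R. Cannon, *The One-Dimensional Heat Equation*. Addison-Wesley, 1984.
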